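# Passivity of Attitude Control with Rotor Lag: A Geometric Obstruction and Sharp Damping Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an attitude controller can keep a helicopter with first order rotor dynamics passive, from external torque to angular velocity, when the rotor time constant is uncertain. For the model linearized at hover the answer is yes. On $SO(3)$, with the rotor as the only source of damping, it is no. A $C^1$ controller that exponentially stabilizes hover for two values of the main rotor time constant cannot be passive for both, even with flap feedback and internal states, and for one of them a conservative load causes flutter. Two sharp results describe how a viscous fuselage drag $d$ removes the obstruction. 1. The least feedback gain that gives robust passivity, while holding a fixed small yaw moment, has exact order $d^{-1/2}$. 2. For identical decoupled actuator channels and the unweighted trace error function, the least drag needed by the structure preserving controller, without gyroscopic compensation, is found in closed form for all underestimates and for small overestimates of the time constant. In particular, geometric PD control through a lag $\tau$, with $k_R\tau\le 4k_\omega/3$, is passive if and only if $d\ge (k_R\tau)^2/(16k_\omega-8k_R\tau)$. Above these thresholds the loop is almost globally asymptotically stable for every inertia and every generic dead load.

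## I. Introduction

The rotor of a small helicopter is both its actuator and its main source of damping. Raj, Banavar, Abhishek and Kothari [1] exploit this in their structure preserving robust (SPR) controller, which leaves the rotor damping in place. They call the resulting robustness passive, and they single out two uncertainties: an error in the rotor time constant, and an external torque such as that of a payload. Payloads, tethers and contacts are passive systems, and the standard way to secure stability with all of them at once is to make the vehicle passive too. Does passivity survive an error in the time constant, for the SPR controller or for any other?

Linear analysis at hover suggests that it does, but it misses a property of finite rotations. In a coning motion of amplitude $\epsilon$, the attitude returns after each cycle, while the integral of the body rate about the cone axis changes by about $\pi\epsilon^2$. A steady rotor moment about that axis therefore does work on each cycle, by an amount independent of the frequency. The energy dissipated per cycle by a lagged damper tends to zero as the frequency grows. The controller must cancel the coning work exactly, and it can do so for only one time constant.

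### A. Related Work

Koditschek [2] established almost global asymptotic stability (AGAS) of PD attitude control with ideal torques. Raj et al. [1] prove AGAS of the SPR error dynamics when the rotor time constants are known, and treat an error in them by a local input to state stability argument. Raj, Colombo and Simha [3] compensate a first order motor lag in a related design for spinning bodies.

Colgate and Hogan [4] related passivity of a linear system to its stability with arbitrary passive loads. Colgate and Schenkel [5] found the least physical damping that makes a sampled virtual wall passive. Focchi et al. [6] and Tosun and Patoglu [7] study how inner torque loops limit passivity. Kenanoglu and Patoglu [8] show that no causal controller can passively render a stiffness above that of a series spring. These are the closest control results known to the author, and they concern linear models.

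Several ingredients used here come from mechanics. The coning effect is described by Goodman and Robinson [9]. The skew part of a rotational stiffness under load is studied by Ciblak and Lipkin [10] and by Howard, Žefran and Kumar [11]. Flutter of a shaft with equal bending stiffnesses under an arbitrarily small axial torque is Nicolai's paradox [12].

### B. Contribution

Theorem 1 shows that, without drag, no $C^1$ feedback removes this type of flutter for two different time constants. It also gives a lower bound on the feedback gain when drag is present. Theorem 2 attains the order of that bound. Both hold for the full rotor-fuselage model of [1].

Theorem 3 treats the SPR law without gyroscopic compensation, for identical decoupled channels. It bounds the required drag from both sides. For the unweighted error function it gives the exact value, for all underestimates and small overestimates of the time constant. The main tool is a global storage function that evaluates the attitude potential at a displaced attitude. Theorem 4 converts these results into stability statements. Throughout, the reference attitude is constant and the inputs are unsaturated.

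Section II describes the model and Section III proves the obstruction. Sections IV and V treat the two controllers, and Section VI treats stability under load.

## II. Helicopter Model

The model of [1], with a viscous drag $d\ge0$ added to the fuselage, is

$$
\begin{aligned}
\dot R&=R\hat\omega,\\
J\dot\omega+\omega\times J\omega&=M-d\omega+\Delta,\\
\dot M&=AM-K\omega+KA_\tau\theta .
\end{aligned}\tag{1}
$$

Here $R\in SO(3)$ is the attitude, $\omega$ the body rate, $J>0$ the inertia, $M$ the rotor moment, $\theta$ the input and $\Delta$ the external torque. We write $\hat xy=x\times y$, with inverse map $(\cdot)^\vee$. With $\mathbf e_3$ the yaw axis,

$$
A=-A_\tau+k\hat{\mathbf e}_3,\qquad A_\tau=\mathrm{diag}(\tau_m^{-1},\tau_m^{-1},\tau_t^{-1}),\qquad K=\mathrm{diag}(K_\beta,K_\beta,K_t).
$$

The time constants and stiffnesses are positive, and $k\ge0$ is the flap cross coupling. A *controller* is a pair of $C^1$ maps

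$$
\theta=\Theta(R,\omega,M,\xi),\qquad \dot\xi=\Xi(R,\omega,M,\xi),\tag{2}
$$

where the finite dimensional state $\xi$ may be absent. Dependence on $M$ amounts to flap feedback.

**Definition 1** ([13]). The closed loop is *passive* if there is a continuous function $V\ge0$ of the state such that

$$
V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\Delta\cdot\omega\,dt,\qquad t_1\le t_2,\tag{3}
$$

along every solution with continuous $\Delta$.

Extra drag can be absorbed into $\Delta$, so increasing $d$ preserves passivity.

In the coordinates $R=R_0\exp\hat x$,

$$
\omega=T(x)\dot x,\qquad T(x)=\int_0^1\exp(-s\hat x)\,ds=I-\tfrac12\hat x+O(|x|^2).\tag{4}
$$

For a smooth function $U$ on $SO(3)$, define $\nabla U$ by $\dot U=\nabla U\cdot\omega$. Let $\mathrm{Hess}\,U$ be the Hessian in $x$ at $x=0$. The gradient in $x$ equals $T(x)^T\nabla U$, so

$$
\nabla U(R_0\exp\hat x)=\nabla U(R_0)+\Big(\mathrm{Hess}\,U+\tfrac12\widehat{\nabla U(R_0)}\Big)x+O(|x|^2).\tag{5}
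$$

A *dead load* is a torque $\Delta=-\nabla U$ with $U(R)=-\mathrm{tr}(Y^TR)$. It represents constant forces applied at fixed points of the fuselage. If $Y=R_0(Y_s+\hat h)$ with $Y_s$ symmetric, then $\nabla U(R_0)=2h$ and $\mathrm{Hess}\,U=\mathrm{tr}(Y_s)I-Y_s$. Hence the gradient and Hessian at $R_0$ can be prescribed arbitrarily.

The error function is the modified trace function of [1], [2], with the gain $k_R>0$ absorbed:

$$
\psi=\tfrac{k_R}2\mathrm{tr}\,P(I-R),\qquad e_R=\nabla\psi=\tfrac{k_R}2(PR-R^TP)^\vee .
$$

The symmetric matrix $P$ has eigenvalues $0<\lambda_1\le\lambda_2\le\lambda_3$. Along solutions,

$$
\dot e_R=B(R)\omega,\qquad B(R)=\tfrac{k_R}2\big(\mathrm{tr}(R^TP)I-R^TP\big).
$$

Put $y=(M,\xi)$ and write its closed loop equation as $\dot y=\Phi(R,\omega,y)$. A *trim* is a pair $(R_0,y_0)$ with $\Phi(R_0,0,y_0)=0$. It is an equilibrium under the constant torque $\Delta\equiv-M_0$. Hover is a trim with $R_0=I$ and $M_0=0$.

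Let $F,G_0,G_1$ be the derivatives of $\Phi$ with respect to $y,x,\omega$ at a trim, and let $Hy=M$. The linearized response of $M$ to $x$ is $-C(s)$, where

$$
C(s)=-H(sI-F)^{-1}(G_0+sG_1).\tag{6}
$$

The trim is also an equilibrium under any dead load with $\nabla U(R_0)=M_0$. By (5), the eigenvalues of that equilibrium outside the spectrum of $F$ are the zeros of $\det\mathcal D(s)$, where

$$
\mathcal D(s)=s^2J+sdI+\mathrm{Hess}\,U+\tfrac12\hat M_0+C(s).\tag{7}
$$

**Definition 2.** A trim is *regular* if either $F$, or the closed loop linearization under $\Delta\equiv-M_0$, is Hurwitz.

## III. Obstruction to Robust Passivity

The following lemma adds the coning work to the usual frequency domain test.

**Lemma 1.** *Suppose the closed loop is passive. At every regular trim,*

$$
\nu d|v|^2+\mathrm{Im}\,v^*\big(C(i\nu)+\tfrac12\hat M_0\big)v\ge0\tag{8}
$$

*for all $v\in\mathbb C^3$ and all $\nu>0$ such that $i\nu$ is not an eigenvalue of $F$.*

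*Proof.* For small $\epsilon$ we construct a solution of period $2\pi/\nu$ with

$$
x=\epsilon\,\mathrm{Re}(ve^{i\nu t})+o(\epsilon),\qquad M-M_0=-\epsilon\,\mathrm{Re}(C(i\nu)ve^{i\nu t})+o(\epsilon),
$$

where the errors are uniform and the first expansion holds in $C^1$.

If $F$ is Hurwitz, prescribe $x=\epsilon\,\mathrm{Re}(ve^{i\nu t})$. The implicit function theorem, applied to the period map of the $y$ equation, gives a periodic $y$. The fuselage equation then defines $\Delta$. If instead the full linearization is Hurwitz, apply

$$
\Delta=-M_0+\epsilon\,\mathrm{Re}\big[(-\nu^2J+i\nu dI+C(i\nu))ve^{i\nu t}\big]
$$

and use the period map of the full system. In both cases the first order term is the unique periodic solution of the linearized equations, which is the one displayed.

The kinetic energy is periodic and $\oint\dot x\,dt=0$. Using (4),

$$
\begin{aligned}
\oint\Delta\cdot\omega\,dt&=\oint\big(d|\omega|^2-M\cdot\omega\big)dt\\
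&=\oint\dot x\cdot\big(d\dot x-(M-M_0)+\tfrac12\hat M_0x\big)dt+O(\epsilon^3).
\end{aligned}
$$

This is $\pi\epsilon^2$ times the left side of (8), up to $o(\epsilon^2)$. By (3) it is nonnegative. ∎

Consider a trim with a pure yaw moment $M_0=m\mathbf e_3$. Since $\hat{\mathbf e}_3M_0=0$, the trim equations reduce to $K\Theta=M_0$ and $\Xi=0$. They do not involve $\tau_m$.

**Theorem 1.** *Let $0<\tau_1<\tau_2$, and let a controller (2) have a trim with $M_0=m\mathbf e_3$, $m\ne0$. Consider the two closed loops with $\tau_m=\tau_1$ and $\tau_m=\tau_2$.*

*(a) If $d=0$, then at least one of them has the following property. There is $\sigma>0$ such that, for all large $\nu$, some dead load with Hessian $\nu^2J+O(1)$ makes the trim an equilibrium with an eigenvalue $i\nu+\sigma/\nu+o(1/\nu)$.*

*(b) If $0\le d\le1$, both loops are passive, and the trim is regular for both, then*

$$
|m|\,\frac{\tau_2-\tau_1}{\tau_2+\tau_1}\le c\,(1+L)\sqrt d.\tag{9}
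$$

*Here $L$ is the norm of the Jacobian of $(\Theta,\Xi)$ at the trim, and $c$ depends only on $K,k,\tau_1,\tau_t$. In particular, $d>0$.*

*A trim as in (b) exists for every small $m$ whenever the controller makes the same hover state exponentially stable for both time constants.*

*Proof.* From (6),

$$
C(s)+\tfrac12\hat M_0=X-H(sI-F)^{-1}(G_0+FG_1),\qquad X=K-KA_\tau\frac{\partial\Theta}{\partial\omega}+\tfrac12\hat M_0 .
$$

The roll-pitch asymmetry of $X$ is

$$
\chi(\tau_m)=X_{12}-X_{21}=\frac{K_\beta}{\tau_m}\Big(\frac{\partial\Theta_2}{\partial\omega_1}-\frac{\partial\Theta_1}{\partial\omega_2}\Big)-m .
$$

The derivatives are evaluated at the same state for both time constants. Hence $\tau_1\chi(\tau_1)-\tau_2\chi(\tau_2)=m(\tau_2-\tau_1)$, and for at least one of them

$$
|\chi|\ge|m|\,\frac{\tau_2-\tau_1}{\tau_2+\tau_1}.\tag{10}
$$

Fix that time constant.

(a) Split $X=X_s+X_a$ into symmetric and skew parts. By (10), $X_a\neq0$. Choose the dead load with $\nabla U(R_0)=M_0$ and $\mathrm{Hess}\,U=\nu^2J-X_s$. Put $s=i\sqrt{\nu^2-z}$. Uniformly for bounded $z\in\mathbb C$, (7) becomes

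$$
\mathcal D(s)=zJ+X_a+O(1/\nu).
$$

The matrix $J^{-1/2}X_aJ^{-1/2}$ is real, skew and nonzero, so $\det(zJ+X_a)$ has a zero $2i\sigma$ with $\sigma>0$. By Rouché's theorem, $\det\mathcal D$ vanishes at some $z=2i\sigma+o(1)$. This gives $s=i\nu+\sigma/\nu+o(1/\nu)$.

(b) Choose $c_1\ge1$, depending only on the stated parameters, so that $\Lambda=c_1(1+L)$ bounds the norms of $F,G_0,G_1$. For $v=(1,\pm i,0)^T/\sqrt2$ we have $\mathrm{Im}\,v^*Xv=\pm\chi/2$. Lemma 1 therefore gives

$$
\frac{|\chi|}2\le\nu d+\frac{2\Lambda^2}{\nu-\Lambda},\qquad\nu>\Lambda .
$$

The infimum of the right side is $\Lambda(d+2\sqrt{2d})\le4\Lambda\sqrt d$. Together with (10), this proves (9).

For the last statement, apply the implicit function theorem at hover with $\tau_m=\tau_1$ and $\Delta\equiv-m\mathbf e_3$. This gives a nearby equilibrium with $M_0=m\mathbf e_3$, which is also a trim for $\tau_2$. Both linearizations are Hurwitz by continuity. ∎

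**Remark 1.** The model linearized at hover has no such obstruction. For $d=0$, take

$$
K\theta=\xi,\qquad \dot\xi=-\ell(M+k_Rx)-\tfrac12K\omega,
$$

with $\ell>0$ and $0<k_R\le\frac14\min(K_\beta,K_t)$. Identify the roll-pitch plane with $\mathbb C$ and put $a=1/\tau_m$. The transfer function from $\omega$ to $-M$ is

$$
\frac{K_\beta s+aK_\beta/2+a\ell k_R/s}{s^2+(a-ik)s+a\ell}.
$$

The denominator is Hurwitz, and the residue at zero is $k_R>0$. At $s=i\nu$ the real part has the sign of $\nu^2+k\nu+a\ell(1-2k_R/K_\beta)$, which is nonnegative if $k^2\tau_m\le2\ell$. The yaw channel has the same form with $k=0$. One linear controller is thus passive for a whole interval of time constants.

**Remark 2.** Theorem 1 covers the controllers of [1] at a constant reference, provided their derivative terms are computed from the state by a $C^1$ formula. It does not cover discontinuous feedback, or feedback of a measured $\Delta$ or $\dot\omega$.

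## IV. Robustly Passive Controller

The order in (9) is attained by a standard structure, namely a fast PI moment loop around a geometric PD law:

$$
\varepsilon=M+e_R+k_\omega\omega,\qquad \theta=\ell(\xi-\varepsilon),\qquad\dot\xi=-k_I\ell\,\varepsilon .\tag{11}
$$

**Theorem 2.** *Let $(K_\beta,K_t,\tau_m,\tau_t,k)$ range over a compact set of admissible values. Fix $\psi$, $k_\omega>0$ and $k_I>0$, with $2k_II\le KA_\tau$ on that set. There is $c>0$ such that, for $0<d\le1$ and $\ell\ge c/\sqrt d$, the loop (1), (11) is passive for every parameter in the set and every $J$. It remains passive with drag $d/2$.*

*Proof.* Let $D=KA_\tau$, which is diagonal and positive. For $\ell\ge1$ define

$$
N=M+e_R,\qquad \zeta=\xi-\ell^{-1}D^{-1}Ae_R-k_ID^{-1}N,\qquad z=(N,\zeta).
$$

Substitution gives

$$
\begin{aligned}
\dot N&=\ell D\big(\zeta-(I-k_ID^{-1})N-k_\omega\omega\big)+r_1,\\
\dot\zeta&=-k_I\ell\,(\zeta+k_ID^{-1}N)+r_2,
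\end{aligned}
$$

where

$$
r_1=AN-K\omega+B\omega,\qquad r_2=-D^{-1}(k_Ir_1+\ell^{-1}AB\omega).
$$

Since $B$ is bounded on $SO(3)$, both remainders are bounded by a uniform multiple of $|z|+|\omega|$. Consider

$$
W=\frac1{2k_\omega\ell}\big(N\cdot D^{-1}N+k_I^{-2}\,\zeta\cdot D\zeta\big).
$$

The terms in $N\cdot\zeta$ cancel in $\dot W$. Using $D\ge2k_II$, we obtain a uniform constant $c_2$ with

$$
\dot W\le-N\cdot\omega-\frac{|z|^2}{2k_\omega}+\frac{c_2}\ell|z|(|z|+|\omega|).
$$

For $\ell\ge8k_\omega c_2$, Young's inequality gives

$$
\dot W\le-N\cdot\omega-\frac{|z|^2}{4k_\omega}+\frac{2k_\omega c_2^2}{\ell^2}|\omega|^2.\tag{12}
$$

Therefore $V=\frac12\omega\cdot J\omega+\psi+W$ satisfies

$$
\dot V\le\Delta\cdot\omega-\big(d-2k_\omega c_2^2\ell^{-2}\big)|\omega|^2 .
$$

For $c$ large enough, $2k_\omega c_2^2\ell^{-2}\le d/2$, and both claims follow. ∎

**Remark 3.** Setting $\omega=0$ in (12) shows that $F$ is Hurwitz. Each attitude carries exactly one trim, with $M_0=-e_R(R_0)$. Since $B(I)>0$, every small yaw moment is held by a regular trim, independently of $\ell$. The Jacobian of (11) is $O(\ell)$. Thus, for fixed $\tau_1<\tau_2$ and fixed small $m\ne0$, the least gain $L$ among the controllers of Theorem 1(b) has exact order $d^{-1/2}$ as $d\to0$.

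## V. Structure Preserving Controller

We now turn to the SPR law, which needs no flap feedback in the form used here. Assume identical decoupled channels: $k=0$, $\tau_m=\tau_t=\tau$ and $K=\kappa I$. Take the desired moment of [1] to be $M_d=-e_R$, omitting the compensation of the workless term $\omega\times J\omega$. With the estimate $(1+\alpha)\tau$ of the time constant, $\alpha\ge-1$, the law and the resulting rotor equation are

$$
\kappa\theta=-e_R-(1+\alpha)\tau\dot e_R,\qquad
\tau\dot M=-M-\tau\kappa\omega-e_R-(1+\alpha)\tau\dot e_R.\tag{13}
$$

For $\alpha=0$ the loop is passive with $d=0$, by the Lyapunov function of [1]. Assume $\alpha\ne0$, and define

$$
g=\frac{|\alpha|k_R(\lambda_2+\lambda_3)}2,\qquad
\varphi(h)=\max_{0\le x\le1}\Big(\frac g2x-hx^2\Big)=
\begin{cases}g^2/(16h),&h\ge g/4,\\ g/2-h,&h\le g/4.\end{cases}
$$

Rescaling time sets $\tau=1$ and replaces $d$ by $\beta=d/\tau$. We use this scaling in the proofs. With $\Psi=\alpha\psi$, $f=\nabla\Psi$ and $N=M+(1+\alpha)e_R$, the rotor equation becomes

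$$
\dot N=-N+f(R)-\kappa\omega.\tag{14}
$$

The storage function is built from

$$
S(R,N)=\max_{q\in\mathbb R^3}\Big[N\cdot q-\frac{\kappa+2\beta}2|q|^2-\Psi(R\exp\hat q)\Big].\tag{15}
$$

In the spirit of the available storage of [13], this is the largest work recoverable in one fast rotation about a fixed axis, less $\Psi(R)$, with the drag accounted for by the added stiffness $2\beta$.

For $R\in SO(3)$, a unit vector $u$ and $\rho>0$, put

$$
R'=R\exp(\rho\hat u),\quad f'=f(R'),\quad \Gamma=\frac{u\cdot(f'-f(R))}\rho,\quad \mu(\rho)=\Big|\int_0^12se^{i\rho s}ds\Big|^2\le1 .
$$

**Lemma 2.** *Let $\beta>0$, and suppose that for all $R,u,\rho$,*

$$
16\beta(\kappa+\beta+\Gamma)\ge\mu(\rho)\,|u\times f'|^2.\tag{16}
$$

*Then the loop is passive, with the proper storage function $V=\frac12\omega\cdot J\omega+(1+\alpha)\psi+S$.*

*Proof.* Taking $q=0$ in (15) gives $V\ge\frac12\omega\cdot J\omega+\psi\ge0$. Taking $q=N/(\kappa+2\beta)$ shows that $V$ is proper. The maximizers are locally bounded, so $S$ is locally Lipschitz. Almost everywhere along a solution,

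$$
\dot V=\Delta\cdot\omega-\Pi,\qquad\Pi=\beta|\omega|^2-N\cdot\omega-\dot S .
$$

It remains to show that $\Pi\ge0$.

Fix a time at which $S$ is differentiable along the solution, and a maximizer $q=\rho u$ at that time. With this $q$ frozen, the bracket in (15) lies below $S$ and touches it at that time. Their derivatives therefore agree:

$$
\dot S=q\cdot\dot N-f'\cdot\exp(-\hat q)\omega .
$$

Stationarity in $q$ and (4) give $N=(\kappa+2\beta)q+T(q)^Tf'$. If $q=0$, then $N=f$ and $\Pi=\beta|\omega|^2$.

Otherwise put $w=\omega-q$ and $E=\exp(-\hat q)-T(q)$. Substituting (14), and using $T(q)q=q$ and $Eq=0$, we obtain

$$
\Pi=\beta|w|^2+f'\cdot Ew+\rho^2(\kappa+\beta+\Gamma).\tag{17}
$$

Integration by parts gives $E=-\hat q\int_0^1s\exp(-s\hat q)\,ds$. Thus $E$ annihilates $u$, and on $u^\perp$ it is $\frac12\rho\sqrt\mu$ times a rotation. Hence

$$
|f'\cdot Ew|\le\tfrac12\rho\sqrt\mu\,|u\times f'|\,|w| .
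$$

Condition (16) says that the resulting quadratic form in $(|w|,\rho)$ is nonnegative. ∎

**Theorem 3.** *Consider the loop (1), (13) with identical decoupled channels, $\alpha\neq 0$, and any inertia.*

*(a) It is passive if $d\ge\tau\varphi(\kappa-g/2)$.*

*(b) It is not passive if $d<\tau\varphi(\kappa+\alpha k_R\lambda_1/2)$.*

*(c) There is an absolute constant $c_0>0$ such that, if $P=I$ and $\alpha k_R\le c_0\kappa$, the loop is passive if and only if $d\ge d^*$, where*

$$
d^*=\begin{cases}\dfrac{\tau\alpha^2k_R^2}{16\kappa+8\alpha k_R},&\alpha k_R\ge-\frac43\kappa,\\[2mm] \tau(|\alpha|k_R-\kappa),&\alpha k_R\le-\frac43\kappa.\end{cases}\tag{18}
$$

*Proof.* (a) It suffices to verify (16) for $\beta=\varphi(\kappa-g/2)$.

At a unit quaternion with vector part $\mathbf p$, we have $\psi=k_R\,\mathbf p\cdot(\mathrm{tr}(P)I-P)\mathbf p$. Up to an additive constant, $\Psi$ is therefore a quadratic form $p\cdot Qp$ on unit quaternions, with $0\le Q\le2gI$.

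Let $p$ represent $R'$, and let $p_u$ be the quaternion product of $p$ with $(0,u)$. The curve $R'\exp(t\hat u)$ lifts to $p\cos\frac t2+p_u\sin\frac t2$. Let $(Q_{ij})$ be the $2\times2$ matrix of $Q$ on the orthonormal pair $p,p_u$. Along the curve,

$$
\Psi=\text{const}+\tfrac12(Q_{11}-Q_{22})\cos t+Q_{12}\sin t .
$$

In particular $u\cdot f'=p_u\cdot Qp$. As $u$ ranges over an orthonormal basis, $p_u$ ranges over an orthonormal basis of $p^\perp$. Also, $\Gamma$ is the mean of $d^2\Psi/dt^2$ over $[-\rho,0]$. These facts give

$$
\begin{aligned}
|u\times f'|^2&=|Qp|^2-Q_{11}^2-Q_{12}^2,\\
\Gamma&=\frac{\sin\rho}\rho\,\frac{Q_{22}-Q_{11}}2+\frac{1-\cos\rho}\rho\,Q_{12}.
\end{aligned}\tag{19}
$$

Let $0\le z_1\le z_2\le1$ be the eigenvalues of $Z=(Q_{ij})/(2g)$. The amplitude of $d^2\Psi/dt^2$ is $g(z_2-z_1)$, so $\Gamma\ge-g(z_2-z_1)$. Since $Q^2\le2gQ$,

$$
|u\times f'|^2\le4g^2(Z-Z^2)_{11}\le4g^2\max_jz_j(1-z_j).
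$$

Set $z=z_2$ if the maximum is attained at $j=2$, and $z=1-z_1$ otherwise. In either case,

$$
\Gamma\ge-gz,\qquad|u\times f'|^2\le4g^2z(1-z).
$$

Thus (16) follows from

$$
4\beta(\kappa+\beta-gz)-g^2z(1-z)\ge0,\qquad 0\le z\le1 .
$$

If $g\le4\kappa/3$, then $\beta=g^2/(16\kappa-8g)$ and the left side equals $(gz-g/2-2\beta)^2$. If $g\ge4\kappa/3$, then $\beta=g-\kappa\ge g/4$ and the left side equals $g(1-z)(4\beta-gz)$. Both are nonnegative.

(b) Each attitude $R_0$ carries exactly one trim, with $M_0=-e_R(R_0)$ and $F=-I$. There

$$
C(s)=B+\frac s{1+s}(\kappa I+\alpha B).
$$

By (5), $B+\frac12\hat M_0=\mathrm{Hess}\,\psi$ is symmetric, so it contributes nothing to (8).

Let $v_1,v_2,v_3$ be a right handed orthonormal eigenbasis of $P$, ordered as the $\lambda_j$. Take $R_0=\exp(\phi\hat v_1)$ and $v=(v_2-iv_3)/\sqrt2$. Then $R_0v=e^{i\phi}v$, and

$$
v^*(\kappa I+\alpha B)v=\kappa'+\mathrm{sgn}(\alpha)\frac g2e^{i\phi},\qquad\kappa'=\kappa+\frac{\alpha k_R\lambda_1}2 .
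$$

Inequality (8) becomes

$$
\beta(1+\nu^2)+\kappa'+\mathrm{sgn}(\alpha)\frac g2(\cos\phi+\nu\sin\phi)\ge0 .
$$

Minimize over $\phi$ and put $x=(1+\nu^2)^{-1/2}$. Passivity then requires $\beta\ge\frac g2x-\kappa'x^2$ for all $0<x<1$, that is, $\beta\ge\varphi(\kappa')$.

(c) For $P=I$ we have $g=|\alpha|k_R$, and the bound in (b) equals (18). If $\alpha<0$, it coincides with the bound in (a). For small $\alpha>0$, condition (16) is verified at this bound in the Appendix. ∎

**Remark 4.** The case $P=I$, $\alpha=-1$, $\kappa=k_\omega/\tau$ is a rigid body under geometric PD control through a first order actuator, $\tau\dot M=-M-e_R-k_\omega\omega$. It is passive exactly when

$$
d\ge\frac{(k_R\tau)^2}{16k_\omega-8k_R\tau}\quad\text{if }k_R\tau\le\tfrac43k_\omega,\qquad
d\ge k_R\tau-k_\omega\quad\text{otherwise}.
$$

No finite derivative gain makes the threshold zero. In contrast, motion about a single principal axis needs no drag when $k_R\tau\le k_\omega$. To see this, set $\beta=0$ and restrict $q$ in (15) to that axis. The middle term of (17) then vanishes.

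**Remark 5.** For every $P$, parts (a) and (b) show that the required drag is $\tau g^2(1+O(g/\kappa))/(16\kappa)$ for small $g/\kappa$. It can be very small. With $\tau=0.06$ s and $\kappa=129$ N m, close to the main rotor values in [1], take $P=I$, $k_R=20$ N m and $\alpha=-0.3$. Then $d^*\approx1.1\times10^{-3}$ N m s, against a low frequency rotor damping of $\kappa\tau\approx7.7$ N m s.

**Remark 6.** The assumption $k=0$ cannot be removed. For $k>0$, the SPR law with a main rotor estimate $\bar\tau_m\neq\tau_m$ multiplies the static roll-pitch moment by the nonreal factor $(1-ik\bar\tau_m)/(1-ik\tau_m)$. At hover, $C(0)$ is then not symmetric, and (8) fails as $\nu\to0$ for every $d$. The controller (11) does not have this defect.

## VI. Stability under Conservative Loads

For a dead load, the total potential $\psi+U$ is a quadratic form in the unit quaternion. For generic loads its four eigenvalues are distinct. It then has four nondegenerate critical points, exactly one of which is a local minimum. The unloaded case is included when $P$ has distinct eigenvalues.

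**Theorem 4.** *(a) Consider the loop of Theorem 2, or the loop of Theorem 3 with $d$ strictly above the sufficient bound in (a) or (c). For every $J$ and every dead load such that $\psi+U$ has only nondegenerate critical points, the equilibrium at the minimum of $\psi+U$ is AGAS.*

*(b) In the setting of Theorem 3(c), if $d<d^*$, there are an inertia and a dead load for which the equilibrium at a nondegenerate minimum of $\psi+U$ is unstable.*

*Proof.* (a) In each case the loop is passive for some drag $d'<d$, with a proper storage function $V$. Hence $V+U$ decreases at rate at least $(d-d')|\omega|^2$. Solutions are bounded, and $\omega\equiv0$ on their limit sets.

With $R$ constant, the $y$ equation is affine with $F$ Hurwitz. Its only solution bounded on all of $\mathbb R$ is the trim, where $M=-e_R$. The fuselage equation then gives $\nabla(\psi+U)=0$. Every solution therefore converges to one of four equilibria.

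At each of them let $\mathcal H=\mathrm{Hess}(\psi+U)$. Since $M_0=-e_R(R_0)$ at all trims, $C(0)=B$. By (5) and (7), $\mathcal D=\mathcal D_1$, where

$$
\mathcal D_\vartheta(s)=s^2J+sdI+\mathcal H+\vartheta\,(C(s)-C(0)),\qquad0\le\vartheta\le1 .
$$

Lemma 1 with drag $d'$ gives

$$
\mathrm{Im}\,v^*\mathcal D_\vartheta(i\nu)v\ge\nu(d-d')|v|^2,\qquad\nu>0 .
$$

Also $\mathcal D_\vartheta(0)=\mathcal H$ is nonsingular. Hence $\det\mathcal D_\vartheta$ has no imaginary zeros. Since $C$ is analytic and bounded on the closed right half plane, the number of zeros there does not depend on $\vartheta$.

For $\vartheta=0$ there are none if $\mathcal H>0$, and there is a positive real zero if $\mathcal H$ has a negative eigenvalue. So the minimum is asymptotically stable, and the other three equilibria are hyperbolic and unstable. Their stable manifolds have measure zero.

(b) Take $R_0,v,\nu$ from the proof of Theorem 3(b) so that (8) fails. Since $P=I$, $v$ is an eigenvector of $B$. Choose $J=jI$, and a dead load with $\nabla U(R_0)=M_0$ and $\mathcal H=j\nu^2I$. Then

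$$
\mathcal D(s)v=\big(j(s^2+\nu^2)+\gamma(s)\big)v,
$$

where $\gamma$ is independent of $j$ and $\mathrm{Im}\,\gamma(i\nu)<0$. For large $j$ there is a zero

$$
s=i\nu+\frac{i\gamma(i\nu)}{2j\nu}+O(j^{-2}),
$$

and its real part is positive. ∎

## VII. Conclusion

When all damping passes through the rotor, a $C^1$ controller that exponentially stabilizes hover can be passive for at most one main rotor time constant. The cause is the work done by a steady moment on a coning motion, which the linearization at hover does not contain. Any positive fuselage drag removes the obstruction, at a feedback gain of exact order $d^{-1/2}$. For the SPR law with identical decoupled channels and no gyroscopic compensation, the required drag is quadratic in a small time constant error. A drag above that level gives almost global stability with generic dead loads.

These are statements about the first order rotor model. The flutter frequencies in Theorem 1 may exceed the range in which that model has been validated, and no simulations or experiments are reported. The exact threshold remains open for a general weight $P$, for large overestimates, and for unequal channels.

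## Appendix: Overestimated Time Constant

Let $P=I$ and $g=\alpha k_R>0$. Put $\beta=g^2/(16\kappa+8g)$ and $r=4\beta/g$, so that $r\le g/(4\kappa)$ and $16\beta(\kappa+\beta)=g^2(1-r)^2$. We verify (16) for all $r$ below an absolute constant.

Here $Q$ is $2g$ times the projection onto pure quaternions. Let $a$ and $b$ be the scalar parts of $p$ and $p_u$, so that $a^2+b^2\le1$. Write $s_\rho=\sin\rho/\rho$ and $c_\rho=(1-\cos\rho)/\rho$. By (19),

$$
|u\times f'|^2=4g^2a^2(1-a^2-b^2),\qquad\Gamma=g\big[s_\rho(a^2-b^2)-2c_\rho ab\big].
$$

The left side of (16) minus the right side, divided by $g^2$, equals

$$
\begin{aligned}
&(1-r-2a^2)^2+4a^2\big[b^2+(1-\mu)(1-a^2-b^2)\big]\\
&\qquad-4r\big[(1-s_\rho)a^2+s_\rho b^2+2c_\rho ab\big].
\end{aligned}\tag{20}
$$

The first two terms are nonnegative. Put $\varrho=\min(\rho,1)$. Since $1-s_\rho\le2\varrho^2$ and $0\le c_\rho\le\varrho$, the last bracket is at most $3(\varrho^2+b^2)\le6$.

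We have $\mu=1-\rho^2/18+O(\rho^4)$ near zero, $\mu<1$ for $\rho>0$, and $\mu\to0$ as $\rho\to\infty$. Hence $1-\mu\ge c_3\varrho^2$ for an absolute constant $0<c_3\le1$.

If $|a^2-\frac12|\ge\frac14$, then for small $r$ the first term of (20) is at least $(\frac12-r)^2\ge24r$, so (20) is nonnegative.

Otherwise $4a^2\ge1$ and $1-a^2\ge\frac14$. The second term is then at least

$$
\max\big(b^2,\,c_3\varrho^2/4\big)\ge\frac{c_3}8(\varrho^2+b^2),
$$

so (20) is nonnegative when $r\le c_3/96$. This completes the proof of Theorem 3(c). ∎
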